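\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\p}{P}
\DeclareMathOperator{\mBIC}{mBIC}
\DeclareMathOperator{\mBIK}{mBIC2}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\Large\bf A short proof of the consistency of mBIC and mBIC2 under subgaussian errors}
\vspace{0.2in}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The criteria mBIC and mBIC2 select variables in sparse linear regression with more predictors than observations. Szulc \cite{szulc} stated conditions for their consistency when the errors are subgaussian. We give a short, self-contained proof in which the expectation of one random variable controls all candidate models, and models that omit a true predictor are rejected by the triangle inequality. The theorem for mBIC is obtained in full. The companion theorem for mBIC2 is obtained in full in two of its three regimes. In the remaining regime the original statement is false, and we give a counterexample and a corrected condition.
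\end{abstract}

\section{Introduction}
When a regression model is chosen from $p\geq n$ predictors on the basis of $n$ observations, some irrelevant predictors fit the noise well by chance. The penalty in the Bayesian Information Criterion (BIC) is too small to keep them out. The criteria mBIC \cite{mbic}, mBIC2 \cite{mbic2} and EBIC \cite{chen08} address this with an additional penalty of order $\ln p$ per variable.

Luo and Chen \cite{luo} established the consistency of EBIC for gaussian errors and a growing number of true predictors. Szulc treated mBIC and mBIC2, first for gaussian errors \cite{szulc12} and then for subgaussian ones \cite{szulc}. Other subgaussian results have different hypotheses. Kim, Kwon and Choi \cite{kim} impose eigenvalue conditions on the design. Wang, Kim and Li \cite{wang} use a penalty of larger order than $\ln p$ and a stronger separation between the true model and its competitors.

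The proof in \cite{szulc} follows \cite{luo}. It expands the difference of two residual sums of squares and takes three union bounds: two for models that miss a true predictor, and one for models that contain them all. It also quotes a tail inequality and a variance formula for quadratic forms. In this paper the three union bounds are replaced by one expectation, and neither quoted result is needed. We compare a model with the true one through their union. The estimate that rejects the union then rejects the model itself, so the cross term between signal and noise never has to be estimated.

The tools are known. The gaussian averaging in (\ref{mgf}) is the device used by Hsu, Kakade and Zhang \cite{hsu}, and the resulting bound is Lemma 2(ii) of Pokarowski et al.\ \cite{pok}; we include its one-line proof. Sums over models with summable weights are standard in work on minimum description length and exponential weights \cite{barron, arias}. Passing to the union with the true model is also a familiar step. It is used, for instance, in \cite{chen12}, together with eigenvalue bounds. Our contribution is the shorter argument built from these tools, and the correction concerning mBIC2.

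\section{mBIC and mBIC2}
We observe
\begin{equation}\label{reg}
y=\mu+\e,\qquad \mu=\beta_0\mathbf 1+X\beta,
\end{equation}
where $X$ is a deterministic $n\times p$ matrix and the coordinates of $\e$ are i.i.d.\ with mean zero and variance $\sigma^2>0$. A model is a set $s\subseteq\{1,\ldots,p\}$, and $k(s)$ is its cardinality. Let $H(s)$ be the orthogonal projection onto the span of $\mathbf 1$ and the columns indexed by $s$, and put $\RSS(s)=\|y-H(s)y\|^2$. If $\beta_0=0$, the vector $\mathbf 1$ may be left out of every span. All our arguments cover both conventions.

For a constant $\gamma\geq1$, the criteria to be minimized are
\begin{align*}
\mBIC_\gamma(s)&=n\ln\RSS(s)+k(s)\ln n+2\gamma k(s)\ln p,\\
\mBIK_\gamma(s)&=\mBIC_\gamma(s)-2\ln(k(s)!).
\end{align*}
The names mBIC and mBIC2 without a subscript refer to $\gamma=1$.

\section{Consistency}
Let $s_0=\{j\geq 1\colon\beta_j\neq0\}$ have size $p_0\geq1$, and let $K=\kappa p_0$ for a fixed $\kappa>1$. A criterion $C$ is called \emph{consistent} if
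\[
\p\bigl(C(s)>C(s_0)\text{ for all }s\neq s_0\text{ with }k(s)\leq K\bigr)\to1
\qquad (n\to\infty).
\]
The whole argument is contained in two lemmas. Each theorem then follows by substituting its rates into the second one.

\subsection{Notation and assumptions}
The design, the coefficients, $p$ and $p_0$ may vary with $n$. We use $O_p$ and $o_p$ in their usual sense.

\begin{definition}
A random variable $\xi$ is $b$-subgaussian if $\E e^{t\xi}\leq e^{b^2t^2/2}$ for all real $t$.
\end{definition}

Throughout this section we assume the model (\ref{reg}) with $p\geq n$ and $b$-subgaussian errors, where $b$ and $\sigma$ are fixed. Writing $\Delta(s)=\|\mu-H(s)\mu\|^2$, we also assume the condition used in \cite{luo, szulc}.

\medskip
\noindent\textbf{Consistency condition}
\begin{equation}\label{ident}
\frac{\min\{\Delta(s)\colon s_0\nsubseteq s,\ k(s)\leq K\}}{p_0\ln p}\to\infty.
\end{equation}

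Put $B=b/\sigma$. Dividing $y$ by $\sigma$ affects neither (\ref{ident}) nor the differences between values of a criterion, so in the proofs we take $\sigma=1$. By independence,
\begin{equation}\label{subg}
\E e^{\langle v,\e\rangle}\leq e^{B^2\|v\|^2/2}\qquad(v\in\mathbb R^n).
\end{equation}
For $u\supseteq s_0$ let $j(u)=k(u)-p_0$ and $Q(u)=\RSS(s_0)-\RSS(u)$. Since $H(u)\mu=\mu$, the Pythagorean theorem gives
\begin{equation}\label{pyth}
\RSS(u)=\|\e\|^2-\|H(u)\e\|^2,\qquad Q(u)=\|[H(u)-H(s_0)]\e\|^2 .
\end{equation}

\subsection{Auxiliary lemmas}
The first lemma bounds the gain in fit per irrelevant predictor.

\begin{lemma}\label{gain}
There is a positive random variable
\[
T=B^2(2\ln p+\ln\ln p)+O_p(1)
\]
such that $Q(u)\leq j(u)T$ for every $u\supseteq s_0$.
\end{lemma}

\begin{proof}
Take $p\geq3$ and $\theta=1-1/\ln p$. The matrix $A=H(u)-H(s_0)$ is an orthogonal projection of rank at most $j(u)$. Let $g\sim\mathcal N(0,I_n)$ be independent of $\e$. Then
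\begin{equation}\label{mgf}
\E e^{\theta Q(u)/(2B^2)}
=\E e^{\sqrt\theta\langle Ag,\e\rangle/B}
\leq \E e^{\theta\|Ag\|^2/2}
=(1-\theta)^{-(\rank A)/2}
\leq(\ln p)^{j(u)/2}.
\end{equation}
Here the first equality comes from integrating over $g$, and the first inequality from integrating over $\e$ with (\ref{subg}). Define
\[
W=\sum_{u\supseteq s_0}\bigl(p\sqrt{\ln p}\bigr)^{-j(u)}e^{\theta Q(u)/(2B^2)}.
\]
The term $u=s_0$ shows that $W\geq1$, and (\ref{mgf}) gives $\E W\leq(1+1/p)^{p-p_0}\leq e$. Hence $0\leq\ln W=O_p(1)$ by Markov's inequality. No term of the sum exceeds $W$, so for $j(u)\geq1$,
\[
\frac{Q(u)}{j(u)}\leq\frac{B^2}{\theta}\,(2\ln p+\ln\ln p+2\ln W)=:T.
\]
As $1/\theta=1+O(1/\ln p)$, this $T$ has the required form.
\end{proof}

The second lemma says that a criterion is consistent once its penalty per variable exceeds this gain by a suitable margin.

\begin{lemma}\label{crit}
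Let $C(s)=n\ln\RSS(s)+a_1+\cdots+a_{k(s)}$. Suppose that the numbers $a_i=a_i(n)$ satisfy $\lambda\leq a_i\leq M\ln p$ for $i\leq K+p_0$, where $\lambda=\lambda(n)$ and $M$ is a constant. Put
\[
G=\lambda-B^2(2\ln p+\ln\ln p),\qquad r=1+\frac{p_0(\ln p)^2}{n}.
\]
If $p_0\ln p=o(n)$ and $G/r\to\infty$, then $C$ is consistent.
\end{lemma}

\begin{proof}
Define three quantities that do not depend on the candidate model:
\[
Z=\|H(s_0)\e\|^2+KT,\qquad R=\|\e\|^2-Z,\qquad
D=\min\Bigl\{n,\min_{s_0\nsubseteq s,\ k(s)\leq K}\Delta(s)\Bigr\}.
\]
By assumption $D/(p_0\ln p)\to\infty$. Since $\E\|H(s_0)\e\|^2=\rank H(s_0)\leq p_0+1$, we have $Z=O_p(p_0\ln p)$. Since $\E\e_1^4\leq24\,\E\cosh\e_1\leq24e^{B^2/2}$, Chebyshev's inequality gives $\|\e\|^2=n+O_p(\sqrt n)$. Therefore
\[
\frac{nT}{R}=T\left(1+O_p\Bigl(\frac1{\sqrt n}+\frac{p_0\ln p}{n}\Bigr)\right)=\lambda-G+O_p(r),
\]
where we used $(\ln p)/\sqrt n\leq1+(\ln p)^2/n\leq r$. Thus, with probability tending to one,
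\begin{equation}\label{event}
R>0,\qquad nT/R<\lambda,\qquad \|\e\|^2\leq2n,\qquad Z\leq D/4.
\end{equation}

The rest is deterministic. Assume (\ref{event}), and let $n$ be so large that $D>9Mp_0\ln p$. Take any $s\neq s_0$ with $k(s)\leq K$ and put $u=s\cup s_0$. As $j(u)\leq K$, Lemma \ref{gain} and (\ref{pyth}) give
\[
\|H(u)\e\|^2\leq Z,\qquad R\leq\RSS(u)\leq2n.
\]

If $u\neq s_0$, then $\ln(1+x)\leq x$ yields
\[
C(u)-C(s_0)\geq j(u)\lambda-n\ln\Bigl(1+\frac{Q(u)}{\RSS(u)}\Bigr)
\geq j(u)\Bigl(\lambda-\frac{nT}{R}\Bigr)>0.
\]

If $u\neq s$, then $s_0\nsubseteq s$. Because $\sqrt{\Delta(s)}$ is the distance from $\mu$ to the range of $H(s)$,
\begin{align}
\sqrt D\leq\|\mu-H(s)y\|&\leq\|\mu-H(u)y\|+\|H(u)y-H(s)y\|\nonumber\\
&=\|H(u)\e\|+\sqrt{\RSS(s)-\RSS(u)}.\label{tri}
\end{align}
The first summand is at most $\sqrt D/2$, so $\RSS(s)-\RSS(u)\geq D/4$. Now $k(u)-k(s)\leq p_0$, $D\leq n$ and $\ln(1+x)\geq x/(1+x)$ give
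\[
C(s)-C(u)\geq n\ln\Bigl(1+\frac{D}{8n}\Bigr)-Mp_0\ln p\geq\frac D9-Mp_0\ln p>0.
\]

Hence $C(s)\geq C(u)\geq C(s_0)$, and at least one inequality is strict.
\end{proof}

For $\mBIC_\gamma$ we have $a_i=\ln n+2\gamma\ln p$, and for $\mBIK_\gamma$ this is reduced by $2\ln i\leq2\ln((\kappa+1)p_0)$. So in Lemma \ref{crit} we may take $M=2\gamma+1$ and, respectively,
\begin{align*}
G&=G_1:=\ln n+2(\gamma-B^2)\ln p-B^2\ln\ln p,\\
G&=G_2:=G_1-2\ln p_0-2\ln(\kappa+1).
\end{align*}

\subsection{Gaussian error}
We first recover Theorems 1 and 2 of \cite{szulc}.

\begin{theorem}
Let the errors be gaussian, let $\alpha\in[\frac12,1)$ and let $\ln p=o(n^{1-\alpha}\ln n)$. Then mBIC is consistent if $p_0\ln p=O(n^\alpha)$, and mBIC2 is consistent if $p_0^2\ln p=O(n^\alpha)$.
\end{theorem}

\begin{proof}
Here $B=\gamma=1$, so $G_1=\ln(n/\ln p)$ and $G_2=\ln(n/(p_0^2\ln p))-O(1)$. Under its hypothesis, each is at least $(1-\alpha)\ln n-O(1)$. In both cases $p_0\ln p=o(n)$ and $r=1+O(n^{\alpha-1}\ln p)=o(\ln n)$, so Lemma \ref{crit} applies.
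\end{proof}

\subsection{Subgaussian error}
The main result is Theorem 5 of \cite{szulc}. Part (a) with $B=1$ contains Theorem 3 of that paper.

\begin{theorem}\label{main}
In the model (\ref{reg}), let $p\geq n$, let the errors be $b$-subgaussian with variance $\sigma^2$, and let (\ref{ident}) hold. With $B=b/\sigma$, the criterion $\mBIC_\gamma$ is consistent in each of the following cases:
\begin{itemize}
\item[(a)] $\gamma>B^2$ and $p_0\ln p=o(n)$;
\item[(b)] $\gamma=B^2$, $p_0=O(n^\alpha)$ for some $\alpha<1$, and $\sqrt{\ln p}=o(\ln n)$;
\item[(c)] $1\leq\gamma<B^2$, $p_0=O(n^\alpha)$ for some $\alpha<1$, and $p=O(n^\delta)$ with $\delta<\frac1{2(B^2-\gamma)}$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (a), $r=o(\ln p)$ and $G_1\geq(2(\gamma-B^2)-o(1))\ln p$.

In cases (b) and (c), $\ln p=O((\ln n)^2)$. Hence $p_0(\ln p)^2=o(n)$, $r\to1$ and $\ln\ln p=o(\ln n)$. It follows that
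\begin{equation}\label{gap}
G_1\geq(1-\eta-o(1))\ln n,
\end{equation}
where $\eta=0$ in (b) and $\eta=2\delta(B^2-\gamma)<1$ in (c).

In every case $p_0\ln p=o(n)$ and $G_1/r\to\infty$, so Lemma \ref{crit} applies.
\end{proof}

\begin{center} * * * \end{center}

We turn to mBIC2, the subject of Theorem 6 of \cite{szulc}.

\begin{theorem}\label{main2}
Under the general assumptions of Theorem \ref{main}, the criterion $\mBIK_\gamma$ is consistent in each of the following cases:
\begin{itemize}
\item[(a)] $\gamma>B^2+\rho$ and $p_0\ln p=o(n)$, where
\[
\rho=\limsup_{n\to\infty}\frac{\ln(p_0/\sqrt n)}{\ln p};
\]
\item[(b)] $\gamma=B^2$, $p_0^2=O(n^\alpha)$ for some $\alpha<1$, and $\sqrt{\ln p}=o(\ln n)$;
\item[(c)] $1\leq\gamma<B^2$, $p_0^2=O(n^\alpha)$ for some $\alpha<1$, and $p=O(n^\delta)$ with $\delta<\frac{1-\alpha}{2(B^2-\gamma)}$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (a), $r=o(\ln p)$ and $G_2\geq(2(\gamma-B^2-\rho)-o(1))\ln p$. In cases (b) and (c) we again have $p_0(\ln p)^2=o(n)$, $r\to1$ and (\ref{gap}). Thus $G_2\geq(1-\alpha-\eta-o(1))\ln n$, and now $\eta<1-\alpha$. In every case Lemma \ref{crit} applies.
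\end{proof}

Parts (b) and (c) contain the corresponding assertions of \cite{szulc}. The statement there has $B^2-1$ in place of $B^2-\gamma$ in (c), which is at least as restrictive; its proof has $B^2-\gamma$.

Part (a) is asserted in \cite{szulc} without the term $\rho$, both in Theorem 6 and, for gaussian errors, in Theorem 4. Our version gives that assertion whenever $\rho\leq0$, for example if $p_0=O(\sqrt n)$ or $\ln n=o(\ln p)$. Since $\rho\leq\frac12$, it also gives it for every $\gamma>B^2+\frac12$. The next section shows that $\rho$ cannot be removed.

\section{A counterexample}
The argument for mBIC2 in \cite{szulc} assumes that the term $-2\ln(\kappa p_0)$ in the penalty per variable can be absorbed as soon as $\gamma>B^2$. This can fail when $p_0$ is much larger than $\sqrt n$.

\begin{fact}\label{counter}
Let $B\geq1$, $\tau\in(\frac12,1)$ and $1\leq\gamma<B^2+\tau-\frac12$. There is a sequence of models (\ref{reg}) with $p=n$, $p_0=\lfloor n^\tau\rfloor$ and $B$-subgaussian errors of variance one, for which (\ref{ident}) holds and $\mBIK_\gamma$ is not consistent. For $B=1$ the errors are gaussian.
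\end{fact}

\begin{proof}
Take $X=I_n$, $\beta_0=0$, $s_0=\{1,\ldots,p_0\}$ and $\beta_j=\sqrt n$ for $j\in s_0$. Let $\e_i$ be drawn from $\mathcal N(0,B^2)$ with probability $B^{-2}$ and be zero otherwise. This distribution is $B$-subgaussian and has variance one.

Suppose that $k(s)\leq K$ and $l\in s_0\setminus s$. For large $n$ there is an index $m\notin s\cup s_0$. Every vector in the range of $H(s)$ has equal $l$th and $m$th coordinates, whereas $\mu_l-\mu_m=\sqrt n$. So $\Delta(s)\geq n/2$, and (\ref{ident}) holds.

Choose $t$ with $\gamma-\tau+\frac12<t<B^2$. The normal tail gives $\p(\e_1^2>2t\ln n)=n^{-t/B^2+o(1)}$. By independence, with probability tending to one some $l>p_0$ satisfies $\e_l^2>2t\ln n$.

The $l$th residual of the true model is $\e_l-\bar\e$. Here $\bar\e$ is the mean of $\e_{p_0+1},\ldots,\e_n$ if an intercept is fitted, and zero otherwise, so $\bar\e=o_p(1)$. The model $s=s_0\cup\{l\}$ can set this residual to zero without changing the others. Since $\RSS(s_0)\leq\|\e\|^2=n(1+o_p(1))$, we get
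\begin{align*}
\mBIK_\gamma(s)-\mBIK_\gamma(s_0)
&\leq-\frac{n(\e_l-\bar\e)^2}{\|\e\|^2}+(1+2\gamma)\ln n-2\ln(p_0+1)\\
&\leq(1+2\gamma-2\tau-2t+o_p(1))\ln n.
\end{align*}
This is negative with probability tending to one, and $k(s)=p_0+1\leq K$ for large $n$.
\end{proof}

In this example $p_0\ln p=o(n)$ and $\rho=\tau-\frac12$. Hence the threshold $B^2+\rho$ in Theorem \ref{main2}(a) cannot be lowered for any $B\geq1$ and $\rho\in(0,\frac12)$. In particular, gaussian errors with $\gamma=1.1$ and $\tau=0.9$ contradict Theorem 4 and the first assertion of Theorem 6 in \cite{szulc}.

\section{Discussion}
Two steps account for the brevity of the proof. The bound $\E W\leq e$ handles all model sizes at once, with no tail estimate. Inequality (\ref{tri}) then transfers this bound to models that omit true predictors. The distinctions between gaussian and subgaussian errors, between the two criteria and between the three ranges of $\gamma$ enter only when $G/r$ is evaluated.

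The shorter argument is also sharper. The gain per variable in Lemma \ref{gain} has a second-order term of order $\ln\ln p$, compared with $\sqrt{\ln p}$ in the subgaussian lemma of \cite{szulc}. For instance, at $\gamma=B^2$, Lemma \ref{crit} shows that $\mBIC_\gamma$ is consistent whenever $p_0(\ln p)^2=O(n)$ and $(\ln p)^{B^2}=o(n)$, because then $r$ is bounded and $G_1\to\infty$. This allows $\ln p$ to grow like a power of $n$.

For $\mBIK_\gamma$, with $p_0\ln p=o(n)$ as the only rate condition, consistency holds for every $\gamma>B^2+\frac12$ and can fail for every $1\leq\gamma<B^2+\frac12$. We have not decided the boundary value $\gamma=B^2+\frac12$.

\begin{thebibliography}{99}

\bibitem{arias} E. Arias-Castro, K. Lounici, \emph{Variable selection with exponential weights and $\ell_0$-penalization}, arXiv:1208.2635.

\bibitem{barron} A. R. Barron, T. M. Cover, \emph{Minimum complexity density estimation}, IEEE Trans. Inform. Theory 37 (1991), 1034--1054.

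\bibitem{mbic} M. Bogdan, J. K. Ghosh, R. W. Doerge, \emph{Modifying the Schwarz Bayesian information criterion to locate multiple interacting quantitative trait loci}, Genetics 167 (2004), 989--999.

\bibitem{chen08} J. Chen, Z. Chen, \emph{Extended Bayesian information criteria for model selection with large model spaces}, Biometrika 95 (2008), 759--771.

\bibitem{chen12} J. Chen, Z. Chen, \emph{Extended BIC for small-$n$-large-$P$ sparse GLM}, Statist. Sinica 22 (2012), 555--574.

\bibitem{mbic2} F. Frommlet, F. Ruhaltinger, P. Twar\'og, M. Bogdan, \emph{Modified versions of Bayesian Information Criterion for genome-wide association studies}, Comput. Statist. Data Anal. 56 (2012), 1038--1051.

\bibitem{hsu} D. Hsu, S. M. Kakade, T. Zhang, \emph{A tail inequality for quadratic forms of subgaussian random vectors}, Electron. Commun. Probab. 17 (2012), no. 52.

\bibitem{kim} Y. Kim, S. Kwon, H. Choi, \emph{Consistent model selection criteria on high dimensions}, J. Mach. Learn. Res. 13 (2012), 1037--1057.

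\bibitem{luo} S. Luo, Z. Chen, \emph{Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces}, J. Statist. Plann. Inference 143 (2013), 494--504; arXiv:1107.2502.

\bibitem{pok} P. Pokarowski, W. Rejchel, A. So\l{}tys, M. Frej, J. Mielniczuk, \emph{Improving Lasso for model selection and prediction}, arXiv:1907.03025.

\bibitem{szulc12} P. Szulc, \emph{Weak consistency of modified versions of Bayesian information criterion in a sparse linear regression}, Probab. Math. Statist. 32 (2012), 47--55.

\bibitem{szulc} P. Szulc, \emph{Consistency of modified versions of Bayesian Information Criterion in sparse linear regression with subgaussian errors}, arXiv:1411.4138.

\bibitem{wang} L. Wang, Y. Kim, R. Li, \emph{Calibrating nonconvex penalized regression in ultra-high dimension}, Ann. Statist. 41 (2013), 2505--2536.

\end{thebibliography}

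\end{document}
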